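# Validity Bounds for Counterfactual Plans without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual plan that is valid for today's classifier may fail after retraining. Bui, Nguyen and Nguyen (2022) showed that, when the first two moments of the future parameters lie in a Gelbrich ball, the worst-case probability of strict validity is the value of a semidefinite program. Their proof invokes a generalized Chebyshev theorem that rests on convex duality. We give a short, self-contained proof with no duality and no nondegeneracy assumption. A distribution yields a feasible point when its moments are split according to the first counterfactual that fails. A feasible point yields a distribution made of at most one atom per counterfactual and one Gaussian. The same tools recover the companion upper bound and show that, outside degenerate cases, the lower bound is also exact for non-strict validity.

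## 1 Introduction

An applicant who is rejected by a classifier can be offered several ways to reverse the decision. Acting on such a counterfactual plan takes time, and the classifier may change in the meantime. One therefore wants a guarantee on the probability that every option in the plan still works.

Bui et al. (2022, Theorem 2.2) compute such a guarantee for linear classifiers by semidefinite programming. Their proof combines two external results. The first is the generalized Chebyshev theorem of Vandenberghe et al. (2007). It covers sets defined by quadratic inequalities, and its proof uses a dual pair of semidefinite programs together with a construction of extremal distributions. The second is a semidefinite formula for the Gelbrich distance, taken from Malagò et al. (2018). Later, Kuhn et al. (2025, §7) treat Gelbrich ambiguity sets in general through dual and bi-dual programs, under regularity conditions.

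For a counterfactual plan, much less is needed. Each counterfactual fails on a half-space, so a single atom can represent its failure. Whatever moments the atoms leave unused can be given to a Gaussian.

The ingredients of this argument have precedents. Vandenberghe et al. (2007, §2.2) build a mixture with one component per constraint and a remainder. Bui et al. (2022, §3.2) use the means of these components, which are our atoms, to interpret their program. Han et al. (2015, Lemma 3.1) merge masses at their barycenter after applying a finite-support reduction theorem, in a setting where second moments are constrained only by inequalities. Reading semidefinite variables as moments over the cells of a partition is a standard device; see, for example, Bertsimas et al. (2010). The formula for the Gelbrich distance is due to Olkin & Pukelsheim (1982) and Dowson & Landau (1982). Our verification of it is a variant of the matrix arguments of Watrous (2013) and Bhatia et al. (2019), and we claim no novelty for that step.

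**Contributions.** We provide

1. a direct proof of the lower bound theorem at full strength, including zero radius and singular nominal covariance;
2. proofs of a few lines for the upper bound and for the complementarity of the two bounds;
3. a sharpening: the final inequality in the lower bound theorem is an equality under mild conditions.

Section 2 states the results, and Section 3 compares the proofs with earlier ones. Appendix A contains the complete proofs. The main theorem needs only Appendix A.1.

**General setup.** A linear classifier with parameter $\theta\in\mathbb R^d$ accepts $x$ when $x^\top\theta\ge0$. Fix a plan $x_1,\dots,x_J\in\mathbb R^d$. The parameters for which it is valid, respectively strictly valid, form the sets
$$
\Theta=\{\theta: x_j^\top\theta\ge0\ \ \forall j\in[J]\},\qquad
\Theta^\circ=\{\theta: x_j^\top\theta>0\ \ \forall j\in[J]\}.
$$

**Notations.** We write $[J]=\{1,\dots,J\}$, and $\mathbb S^d$ and $\mathbb S^d_+$ for the symmetric and the positive semidefinite matrices. The unit mass at $\theta$ is $\delta_\theta$. Gaussian distributions $\mathcal N(m,V)$ may be degenerate. For $\theta\in\mathbb R^d$, let $\bar\theta=(\theta^\top,1)^\top$. The *moment matrix* of a nonnegative measure $\nu$ is
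$$
\Omega(\nu)=\int\bar\theta\,\bar\theta^\top\,\nu(\mathrm d\theta).
$$
Its bottom-right entry, called the *corner*, is the total mass of $\nu$.

## 2 Validity Bounds

Fix a nominal mean $\widehat\mu\in\mathbb R^d$, a nominal covariance $\widehat\Sigma\in\mathbb S^d_+$ and a radius $\rho\ge0$. Results 2.2–2.4 below are those of Bui et al. (2022) and keep their numbering.

**Definition 2.1** (Gelbrich ambiguity set). The set $\mathbb B$ consists of the probability measures on $\mathbb R^d$ whose mean $\mu$ and covariance $\Sigma$ satisfy
$$
\mathbb G^2\triangleq\|\mu-\widehat\mu\|^2+\operatorname{Tr}\Big[\Sigma+\widehat\Sigma-2\big(\widehat\Sigma^{1/2}\Sigma\widehat\Sigma^{1/2}\big)^{1/2}\Big]\le\rho^2 .
$$

**Lower bound.** The first program has variables $\mu\in\mathbb R^d$, $\Sigma,M\in\mathbb S^d_+$, $C\in\mathbb R^{d\times d}$, and $(\lambda_j,z_j,Z_j)\in\mathbb R\times\mathbb R^d\times\mathbb S^d$ for $j\in[J]$. With the abbreviations
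$$
W=\begin{bmatrix}M&\mu\\ \mu^\top&1\end{bmatrix},\qquad
W_j=\begin{bmatrix}Z_j&z_j\\ z_j^\top&\lambda_j\end{bmatrix},
$$
its constraints are
$$
x_j^\top z_j\le0,\quad W_j\succeq0\quad\forall j\in[J],\qquad \sum_{j\in[J]}W_j\preceq W, \tag{1}
$$
$$
\begin{bmatrix}M-\Sigma&\mu\\ \mu^\top&1\end{bmatrix}\succeq0, \tag{2}
$$
$$
\begin{bmatrix}\Sigma&C\\ C^\top&\widehat\Sigma\end{bmatrix}\succeq0,\qquad
\|\widehat\mu\|^2-2\widehat\mu^\top\mu+\operatorname{Tr}\big[M+\widehat\Sigma-2C\big]\le\rho^2. \tag{3}
$$

**Theorem 2.2** (Lower bound). *Let $L^\star$ be the infimum of $1-\sum_j\lambda_j$ subject to (1)–(3). Then*
$$
L^\star=\inf_{\mathbb Q\in\mathbb B}\mathbb Q(\Theta^\circ)\le\inf_{\mathbb Q\in\mathbb B}\mathbb Q(\Theta).
$$

**Upper bound.** The second program has variables $\gamma,q\in\mathbb R_+$, $z_0\in\mathbb R$, $z\in\mathbb R^d$, $Z,Q\in\mathbb S^d_+$ and $\lambda\in\mathbb R^J_+$. Its constraints are
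$$
\begin{bmatrix}\gamma I-Z&\gamma\widehat\Sigma^{1/2}\\ \gamma\widehat\Sigma^{1/2}&Q\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\gamma I-Z&\gamma\widehat\mu+z\\ (\gamma\widehat\mu+z)^\top&q\end{bmatrix}\succeq0, \tag{4}
$$
$$
\begin{bmatrix}Z&z\\ z^\top&z_0\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}Z&z\\ z^\top&z_0-1\end{bmatrix}\succeq\sum_{j\in[J]}\frac{\lambda_j}{2}\begin{bmatrix}0&x_j\\ x_j^\top&0\end{bmatrix}. \tag{5}
$$

**Theorem 2.3** (Upper bound). *Let $U^\star$ be the infimum of*
$$
z_0+\gamma\big(\rho^2-\|\widehat\mu\|^2-\operatorname{Tr}[\widehat\Sigma]\big)+q+\operatorname{Tr}[Q]
$$
*subject to (4)–(5). Then $\sup_{\mathbb Q\in\mathbb B}\mathbb Q(\Theta)\le U^\star$.*

**Complementary information.** At most one of the two bounds is nontrivial.

**Proposition 2.4** (Complementary information). *If $\widehat\mu\in\Theta$, then $U^\star=1$. If $\widehat\mu\notin\Theta$, then $L^\star=0$.*

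**Exactness.** Theorem 2.2 leaves room for a gap between strict and non-strict validity. A small displacement of our atoms closes it.

**Proposition 2.5** (Exactness). *Suppose that every $x_j$ is nonzero, and that $\widehat\Sigma\succ0$ or $\rho>0$. Then $L^\star=\inf_{\mathbb Q\in\mathbb B}\mathbb Q(\Theta)$.*

Neither hypothesis can be dropped. The two sides equal $0$ and $1$ when $J=1$ and $x_1=0$, and also when $\widehat\mu$, $\widehat\Sigma$ and $\rho$ all vanish.

## 3 Comparison with Earlier Proofs

The table lists what each step relies on once the cited results are taken into account.

| Step | Bui et al. (2022) and the results they cite | This paper |
|---|---|---|
| $L^\star$ is a lower bound | A second semidefinite program and convex duality (Vandenberghe et al., 2007) | Split one integral over a partition |
| $L^\star$ is sharp | Extremal distributions for quadratic constraints (Vandenberghe et al., 2007) | At most $J$ explicit atoms and one Gaussian |
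| Gelbrich constraint | Fritz John conditions, a Riccati equation, and a limit for singular matrices (Malagò et al., 2018) | Singular values of one matrix |
| Upper bound | Isii's duality, Sion's minimax theorem, a support function formula, the S-lemma | Add three scalar inequalities |
| Complementarity | The Marshall–Olkin inequality and a separating hyperplane | One atom at $\widehat\mu$ |

The third row could already be shortened by citing Watrous (2013). The main saving is in the first two rows, where the generalized Chebyshev theorem and its dual program disappear.

Beyond matrix square roots, we use four facts from linear algebra:

- the Schur complement test with a positive scalar pivot;
- the polar decomposition;
- the trace of a square matrix is at most the sum of its singular values;
- $XY$ and $YX$ have the same nonzero eigenvalues, with multiplicity.

The proof of Theorem 2.2 takes one scalar limit. Some approximation is necessary, because the infimum over $\mathbb B$ need not be attained. For $d=J=1$, $x_1=1$, $\widehat\mu=0$, $\widehat\Sigma=1$ and $\rho=0$, we have $L^\star=0$. Yet every centered random variable of variance one is positive with positive probability.

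## 4 Conclusion

The semidefinite program for the worst-case validity of a counterfactual plan records the moments of the events on which its members fail. We proved its exactness by passing directly between distributions and feasible points. The argument handles degenerate data without separate cases and gives explicit near-worst-case distributions.

## References

D. Bertsimas, X. V. Doan, K. Natarajan, and C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35(3), 2010.

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37(2), 2019. arXiv:1712.01504.

N. Bui, D. Nguyen, and V. A. Nguyen. Counterfactual plans under distributional ambiguity. In *International Conference on Learning Representations*, 2022. arXiv:2201.12487.

D. C. Dowson and B. V. Landau. The Fréchet distance between multivariate normal distributions. *Journal of Multivariate Analysis*, 12(3), 1982.

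S. Han, M. Tao, U. Topcu, H. Owhadi, and R. M. Murray. Convex optimal uncertainty quantification. *SIAM Journal on Optimization*, 25(3), 2015. arXiv:1311.7130.

D. Kuhn, S. Shafiee, and W. Wiesemann. Distributionally robust optimization. *Acta Numerica*, 34, 2025. arXiv:2411.02549.

L. Malagò, L. Montrucchio, and G. Pistone. Wasserstein Riemannian geometry of Gaussian densities. *Information Geometry*, 1(2):137–179, 2018.

I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. *Linear Algebra and its Applications*, 48, 1982.

L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49(1):52–64, 2007.

J. Watrous. Simpler semidefinite programs for completely bounded norms. *Chicago Journal of Theoretical Computer Science*, 2013. arXiv:1207.5726.

## A Proofs

### A.1 Proof of the Lower Bound

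We begin with two lemmas.

**Lemma A.1** (Gaussian completion). *Let $W\in\mathbb S^{d+1}$ have corner $1$. Let $\nu$ be a nonnegative measure of mass less than $1$ with $\Omega(\nu)\preceq W$. Then there is a probability measure $\mathbb Q\ge\nu$ with $\Omega(\mathbb Q)=W$.*

*Proof.* The matrix $W-\Omega(\nu)\succeq0$ has corner $r>0$. Write it as $r\begin{bmatrix}N&m\\ m^\top&1\end{bmatrix}$. Then $N-mm^\top\succeq0$ by the Schur complement, and we take $\mathbb Q=\nu+r\,\mathcal N(m,N-mm^\top)$. ∎

**Lemma A.2** (Membership in $\mathbb B$). *A probability measure with mean $\mu$, covariance $\Sigma$ and second moment $M=\Sigma+\mu\mu^\top$ belongs to $\mathbb B$ if and only if some $C$ satisfies (3).*

*Proof.* Let $P=(\widehat\Sigma^{1/2}\Sigma\widehat\Sigma^{1/2})^{1/2}$, so that
$$
\mathbb G^2=\|\widehat\mu\|^2-2\widehat\mu^\top\mu+\operatorname{Tr}\big[M+\widehat\Sigma-2P\big].
$$
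It suffices to show that the largest $\operatorname{Tr}[C]$ allowed by the matrix inequality in (3) is $\operatorname{Tr}[P]$. Positive semidefinite matrices are exactly Gram matrices, so that inequality holds if and only if
$$
C=AB^\top\quad\text{for some $A,B$ of equal size with}\quad AA^\top=\Sigma,\quad BB^\top=\widehat\Sigma.
$$
For such factors, $(A^\top B)^\top(A^\top B)=B^\top\Sigma B$ has the same nonzero eigenvalues as $\Sigma\widehat\Sigma$, and hence as $P^2$. The singular values of $A^\top B$ therefore sum to $\operatorname{Tr}[P]$, which gives $\operatorname{Tr}[C]=\operatorname{Tr}[A^\top B]\le\operatorname{Tr}[P]$.

For equality, take a polar decomposition $\Sigma^{1/2}\widehat\Sigma^{1/2}=OP$ with $O$ orthogonal. The factors $A=\Sigma^{1/2}O$ and $B=\widehat\Sigma^{1/2}$ satisfy $A^\top B=P$. ∎

*Proof of Theorem 2.2.* The final inequality holds because $\Theta^\circ\subseteq\Theta$. We prove the equality in two steps.

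**From a distribution to a feasible point.** Let $\mathbb Q\in\mathbb B$ have mean $\mu$, covariance $\Sigma$ and second moment $M$. Then (2) holds since $M-\Sigma=\mu\mu^\top$, and Lemma A.2 supplies a matrix $C$ satisfying (3). Let $E_j$ be the set of $\theta$ for which $j$ is the first index with $x_j^\top\theta\le0$, and put
$$
W_j=\int_{E_j}\bar\theta\,\bar\theta^\top\,\mathbb Q(\mathrm d\theta).
$$
The integrand is positive semidefinite and the sets $E_j$ are disjoint, so $W_j\succeq0$ and $\sum_jW_j\preceq W$. Moreover, $x_j^\top z_j=\int_{E_j}x_j^\top\theta\,\mathbb Q(\mathrm d\theta)\le0$. Thus (1) holds. The sets $E_j$ partition the complement of $\Theta^\circ$, so
$$
L^\star\le1-\sum_j\lambda_j=1-\sum_j\mathbb Q(E_j)=\mathbb Q(\Theta^\circ).
$$

**From a feasible point to a distribution.** Take any point satisfying (1)–(3). The corners in (1) give $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. For $t\in(0,1)$, define
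$$
\nu=t\sum_{j:\,\lambda_j>0}\lambda_j\,\delta_{\theta_j},\qquad\theta_j=z_j/\lambda_j .
$$
This measure has mass $t\sum_j\lambda_j<1$, and its atoms lie outside $\Theta^\circ$ because $x_j^\top z_j\le0$. For $\lambda_j>0$, the Schur complement gives $z_jz_j^\top/\lambda_j\preceq Z_j$, that is, $\lambda_j\bar\theta_j\bar\theta_j^\top\preceq W_j$. Hence
$$
\Omega(\nu)\preceq t\sum_{j\in[J]}W_j\preceq tW\preceq W. \tag{6}
$$
Lemma A.1 now gives a probability measure $\mathbb Q\ge\nu$ with mean $\mu$ and second moment $M$.

By (2), the covariance of $\mathbb Q$ satisfies $M-\mu\mu^\top\succeq\Sigma$. So (3) remains true with this covariance in place of $\Sigma$, and $\mathbb Q\in\mathbb B$ by Lemma A.2. Since $\mathbb Q\ge\nu$,
$$
\mathbb Q(\Theta^\circ)\le1-t\sum_j\lambda_j .
$$
Letting $t\uparrow1$ and taking the infimum over feasible points yields $\inf_{\mathbb Q\in\mathbb B}\mathbb Q(\Theta^\circ)\le L^\star$. ∎

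### A.2 Proofs of the Remaining Results of Section 2

*Proof of Theorem 2.3.* Take a point satisfying (4)–(5), and a measure $\mathbb Q\in\mathbb B$ with mean $\mu$ and covariance $\Sigma$. Evaluating the quadratic forms in (5) at $\bar\theta$ shows that $\theta^\top Z\theta+2z^\top\theta+z_0$ is nonnegative everywhere and at least $1$ on $\Theta$. Therefore
$$
\mathbb Q(\Theta)\le z_0+\operatorname{Tr}[Z\Sigma]+\mu^\top Z\mu+2z^\top\mu .
$$
Let $P$ and $A=\Sigma^{1/2}O$ be as in the proof of Lemma A.2, so that $AA^\top=\Sigma$ and $A^\top\widehat\Sigma^{1/2}=P$. Multiply the first matrix in (4) by $[A^\top,\,-I]$ on the left and by its transpose on the right, and take the trace. Evaluate the quadratic form of the second matrix at $(\mu^\top,-1)^\top$. The results are
$$
\operatorname{Tr}[Z\Sigma]\le\gamma\operatorname{Tr}[\Sigma-2P]+\operatorname{Tr}[Q],\qquad
\mu^\top Z\mu+2z^\top\mu\le\gamma\big(\|\mu\|^2-2\widehat\mu^\top\mu\big)+q .
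$$
Adding the three inequalities gives
$$
\mathbb Q(\Theta)\le z_0+\gamma\big(\mathbb G^2-\|\widehat\mu\|^2-\operatorname{Tr}[\widehat\Sigma]\big)+q+\operatorname{Tr}[Q].
$$
The claim follows from $\gamma\ge0$ and $\mathbb G^2\le\rho^2$. ∎

*Proof of Proposition 2.4.* For $t\in(0,1)$, apply Lemma A.1 to $\nu=t\delta_{\widehat\mu}$ and $W=\Omega(\mathcal N(\widehat\mu,\widehat\Sigma))$. This gives $\mathbb Q\in\mathbb B$ with $\mathbb Q(\{\widehat\mu\})\ge t$. Now let $t\uparrow1$.

If $\widehat\mu\notin\Theta$, Theorem 2.2 gives $L^\star=0$. If $\widehat\mu\in\Theta$, Theorem 2.3 gives $U^\star\ge1$, and the feasible point with $z_0=1$ and all other variables zero has value $1$. ∎

*Proof of Proposition 2.5.* The point
$$
\mu=\widehat\mu,\qquad\Sigma=C=\widehat\Sigma,\qquad M=\widehat\Sigma+\widehat\mu\widehat\mu^\top+\frac{\rho^2}{d}I,\qquad W_j=0\quad\forall j\in[J]
$$
satisfies (1)–(3), and it has $W\succ0$ by hypothesis. Convex combinations with this point show that $L^\star$ is also the infimum over feasible points with $W\succ0$.

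At any such point, (6) gives $\Omega(\nu)\prec W$. For small $\varepsilon>0$, this strict inequality survives when each atom $\theta_j$ is moved to $\theta_j-\varepsilon x_j$. The moved atoms lie outside $\Theta$, because
$$
x_j^\top(\theta_j-\varepsilon x_j)\le-\varepsilon\|x_j\|^2<0.
$$
As in the proof of Theorem 2.2, Lemmas A.1 and A.2 give $\mathbb Q\in\mathbb B$ with $\mathbb Q(\Theta)\le1-t\sum_j\lambda_j$. Letting $t\uparrow1$ and taking the infimum yields $\inf_{\mathbb Q\in\mathbb B}\mathbb Q(\Theta)\le L^\star$. Theorem 2.2 gives the reverse inequality. ∎
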